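# Beyond Orthogonality: A Short Identifiability Proof for Multi-View Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Podosinnikova, Bach and Lacoste-Julien (2016) that non-Gaussian, discrete and mixed canonical correlation analysis are identifiable when at most one source is Gaussian. The original proof reduces the problem to an orthogonal change of sources by Cramér's theorem, and then invokes the identifiability of independent component analysis. We replace both steps by a comparison of two entries in one matrix equation. A Gaussian source needs no separate treatment, and the two count models reduce to the continuous one. After smoothing, the same argument also removes the assumption of finite covariances.

## 1 Introduction

Canonical correlation analysis (CCA; Hotelling, 1936) looks for the linear structure shared by two views of the same data, such as a text and its translation. In its probabilistic form (Bach & Jordan, 2005), each view is a linear image of common Gaussian sources plus its own noise. These sources can be remixed without changing the law of the data, so the individual factor loadings cannot be interpreted.

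Podosinnikova et al. (2016) removed this ambiguity by taking independent sources of which at most one is Gaussian, as in independent component analysis (ICA). They proved that the loadings are then identifiable for continuous data, count data, and one view of each kind.

Our contribution is a simpler proof of their theorem. We state it in Section 2, give two elementary lemmas in Section 3, and prove it in Section 4. The proof does not depend on the appendix.

**The original argument.** Two representations of the same data are related by an invertible matrix $Q$. Differentiating the log characteristic function once in each view gives an equation for $Q$, which is (5) below. Up to this point we follow Podosinnikova et al. (2016, Appendix B). They go on to prove that $Q$ is orthogonal, using Cramér's decomposition theorem. They then integrate the equation and apply Theorem 11 of Comon (1994), which rests on the Darmois–Skitovich theorem. Orthogonality can fail when a source is Gaussian, so that case takes a second argument. The count models are treated by analogy.

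**The shortcut.** Orthogonality is not needed. If a column of $Q$ had two nonzero entries, (5) would equate a function of one variable with a function of another. Both would be constant, and two sources would be Gaussian. We therefore use no identifiability result for ICA, and none of the theorems of Cramér, Darmois–Skitovich or Marcinkiewicz.

## 2 Multi-view models

### 2.1 Three extensions of Gaussian CCA

**Models.** Let $\alpha\in\mathbb R^K$ be a vector of non-deterministic *sources*, and let $D_j\in\mathbb R^{M_j\times K}$ be the *factor loading matrices*. Put

$$
y_1=D_1\alpha+\varepsilon_1,\qquad y_2=D_2\alpha+\varepsilon_2, \tag{1}
$$

where $\alpha_1,\dots,\alpha_K,\varepsilon_1,\varepsilon_2$ are mutually independent. The coordinates within a noise vector $\varepsilon_j$ may be arbitrarily dependent. The observation $x=[x_1;x_2]$ is obtained from $y=[y_1;y_2]$ in one of three ways:

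- *non-Gaussian CCA:* $x=y$;
- *discrete CCA:* $x\mid y\sim\mathrm{Poisson}(y)$;
- *mixed CCA:* $x_1=y_1$ and $x_2\mid y\sim\mathrm{Poisson}(y_2)$.

The Poisson coordinates are conditionally independent, and their means are non-negative.

**Related work.** The ingredients of our proof are known. For single-view ICA, diagonal Hessians of a log density or log characteristic function were used by Lin (1997), Yeredor (2000) and Goyal et al. (2014). Closest to our argument is Theis (2004), who used them to prove identifiability of ICA without the Darmois–Skitovich theorem; see also Hyvärinen et al. (2023, Section 3.2). Mesters & Zwiernik (2022, Section 5) make the same entrywise comparison for polynomials and orthogonal matrices. Uniqueness of non-orthogonal joint diagonalization is familiar from tensor decomposition (Leurgans et al., 1993), and Podosinnikova et al. (2016) use such a diagonalization for estimation. Identifiability of Poisson mixtures is classical (Teicher, 1961), and Lopez et al. (2024) use it to remove count noise from nonlinear latent variable models. Our observation is that the Hessian argument applies directly to the two-view equation, so the whole reduction to ICA can be omitted.

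We know of no earlier proof of Theorem 1 other than the original one. Nearby results have different hypotheses. Bonhomme & Robin (2009) and Ge & Zou (2016) impose conditions on higher cumulants. Pandeva & Forré (2023) and Forré (2026) treat independent scalar sources with Gaussian noise, by way of the Kagan–Linnik–Rao theorem.

### 2.2 Identifiability

As in the original paper, identifiability refers to the factor loading matrices.

**Theorem 1** (Podosinnikova et al., 2016). *Consider any one of the three models. Suppose that $D_1$ and $D_2$ have rank $K$, that $x_1$ and $x_2$ have finite covariances, and that at most one source is Gaussian. Let another instance of the same model, with $K$ sources $\beta$ and loading matrices $E_1,E_2$, give the same law of $x$. Then*

$$
E_1=D_1P\Lambda_1,\qquad E_2=D_2P\Lambda_2
$$

*for a permutation matrix $P$ and invertible diagonal matrices $\Lambda_1,\Lambda_2$.*

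The permutation is common to the two views, so the pairing of their columns is identified. No rank or non-Gaussianity condition is imposed on the second instance.

## 3 Characteristic functions and generalized covariances

For a random vector $\xi$, let $\phi_\xi(t)=\log\mathbb E\,e^{it^\top\xi}$. We use this function near $t=0$, where the expectation is close to $1$, and take the principal logarithm. If $\xi$ is square-integrable, then $\phi_\xi$ is $C^2$ there, and in the scalar case $\phi_\xi''(0)=-\operatorname{var}(\xi)$.

**Gaussian sources.** We quote two textbook facts. If a characteristic function is infinitely differentiable near zero, then all moments exist and are given by its derivatives at zero (Chung, 2001, Theorem 6.4.1). A normal law is determined by its moments (Billingsley, 1995, Section 30).

**Lemma 2.** *If $\xi$ is a real random variable and $\phi_\xi$ is a polynomial of degree at most two near zero, then $\xi$ is Gaussian or deterministic.*

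*Proof.* By the first fact, $\xi$ has all moments, and the polynomial is $i\mu s-\sigma^2s^2/2$, where $\mu$ and $\sigma^2$ are the mean and variance of $\xi$. Hence $\xi$ has the moments of $\mathcal N(\mu,\sigma^2)$, and so it has this law. ∎

**The diagonal form.** The next identity is from Podosinnikova et al. (2016). Its left side is their generalized cross-covariance matrix at an imaginary argument. For $t=[t_1;t_2]$, write

$$
h=h(t)=D_1^\top t_1+D_2^\top t_2,\qquad 
\mathcal C_\alpha(h)=-\operatorname{diag}\big[\phi_{\alpha_1}''(h_1),\dots,\phi_{\alpha_K}''(h_K)\big].
$$

**Lemma 3.** *If the sources and noises in (1) are square-integrable, then for all small $t$,*

$$
-\nabla_{t_1}\nabla_{t_2}^\top\phi_y(t)=D_1\,\mathcal C_\alpha(h)\,D_2^\top. \tag{2}
$$

*Proof.* By independence,

$$
\phi_y(t)=\sum_k\phi_{\alpha_k}(h_k)+\phi_{\varepsilon_1}(t_1)+\phi_{\varepsilon_2}(t_2). \tag{3}
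$$

The mixed derivative removes the two noise terms, and the chain rule gives (2). ∎

## 4 Identifiability by joint diagonalization

We prove Theorem 1 for non-Gaussian CCA and then deduce the other two cases.

### 4.1 Non-Gaussian CCA

**Normalization.** If $U$ and $V$ are independent and $U+V$ is square-integrable, then so is $U$, since Fubini's theorem gives $\mathbb E\|U+v\|^2<\infty$ for some fixed $v$. Thus the sources and noises of both instances are square-integrable. (A source $\beta_l$ with zero loadings in both views has no effect, and may be replaced by a square-integrable one.) Rescaling columns, we give all sources unit variance, so that $\mathcal C_\alpha(0)=\mathcal C_\beta(0)=I$.

**The matrix equation.** Put $g=E_1^\top t_1+E_2^\top t_2$. By Lemma 3, for all small $t$,

$$
D_1\,\mathcal C_\alpha(h)\,D_2^\top=E_1\,\mathcal C_\beta(g)\,E_2^\top. \tag{4}
$$

At $t=0$ this reads $D_1D_2^\top=E_1E_2^\top$. This matrix has rank $K$, so $E_1$ and $E_2$ have rank $K$, and $E_1$ has the same column space as $D_1$. Hence $E_1=D_1Q$ for an invertible $Q$, and then $D_2^\top=QE_2^\top$. Substitute these into (4), and cancel $D_1$ on the left and $E_2^\top$ on the right:

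$$
\mathcal C_\alpha(h)\,Q=Q\,\mathcal C_\beta(g). \tag{5}
$$

**Comparing two entries.** Suppose that column $l$ of $Q$ has nonzero entries in rows $k\ne m$. Entries $(k,l)$ and $(m,l)$ of (5) give

$$
\phi_{\alpha_k}''(h_k)=\phi_{\beta_l}''(g_l)=\phi_{\alpha_m}''(h_m).
$$

The linear map $t\mapsto h$ is onto $\mathbb R^K$, so the outer terms are equal for all small $h$. Since $h_k$ and $h_m$ vary separately, both terms are constant near zero. By Lemma 2, both $\alpha_k$ and $\alpha_m$ are Gaussian, contrary to the hypothesis.

Each column of the invertible matrix $Q$ therefore has exactly one nonzero entry. So $Q=P\Lambda$, with $P$ a permutation matrix and $\Lambda$ invertible and diagonal, and

$$
E_1=D_1P\Lambda,\qquad E_2=D_2Q^{-\top}=D_2P\Lambda^{-1}.
$$

Undoing the normalization changes only the diagonal factors. ∎

### 4.2 Discrete and mixed CCA

Since $y=\mathbb E(x\mid y)$, Jensen's inequality shows that $y$ is square-integrable. By Section 4.1, it suffices to show that the law of $x$ determines the law of $y$.

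Split $y=[y';y'']$ into its directly observed coordinates, if any, and its $n$ Poisson means. Split $x$ in the same way. For a fixed real vector $s$, let

$$
F(z)=\mathbb E\exp\big(is^\top y'-z^\top y''\big),\qquad z\in\mathbb C^n,\quad \operatorname{Re}z_m\ge0\ \text{ for all } m.
$$

As $y''\ge0$, the function $F$ is continuous on this set and holomorphic in its interior. For $z\in(0,1)^n$, the Poisson generating function gives

$$
F(z)=\mathbb E\Big[e^{is^\top x'}\prod_{m=1}^n(1-z_m)^{x''_m}\Big],
$$

which depends only on the law of $x$. By the identity theorem, applied one coordinate at a time, and by continuity, these values determine $F$ at every purely imaginary $z$. As $s$ varies, this gives the characteristic function of $y$. Theorem 1 is proved. ∎

## Conclusion

Identifiability of all three models can be read off the entries of (5). The second view removes the noise, and full rank lets the arguments of the sources vary separately. Any mixing of two sources then forces both to be Gaussian.

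## Appendix

The appendix contains two complements to Theorem 1.

- Appendix A examines two by-products of the original proof, on the scales and the laws of the sources.
- Appendix B removes the assumption of finite covariances.

### A Scales and laws of the sources

Keep the unit variances of Section 4.1, and let $q=Q_{kl}\neq0$. Put $a=(D_1^\top t_1)_k$ and $b=(D_2^\top t_2)_k$. Entry $(k,l)$ of (5) becomes

$$
\phi_{\alpha_k}''(a+b)=\phi_{\beta_l}''(qa+b/q)\qquad\text{for all small }a,b. \tag{6}
$$

**Scales.** Taking $b=-q^2a$ gives $\phi_{\alpha_k}''((1-q^2)a)=-1$. By Lemma 2, $q=\pm1$ unless $\alpha_k$ is Gaussian. So the two loading columns of a non-Gaussian source of unit variance are determined up to one common sign.

**Laws.** Suppose that the characteristic function of $y_1$ has no zeros. Then the computation in Lemma 3 is valid near every point $[t_1;0]$, with continuous branches of the logarithms. Hence (6) holds for $b=0$ and all real $a$. If $q=\pm1$, integrating twice shows that $\alpha_k$ and $q\beta_l$ have the same law up to a shift. Otherwise $\alpha_k$ and $\beta_l$ are both Gaussian with unit variance.

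The original proof treats the logarithms as defined everywhere and obtains this equality of laws as an intermediate step. The equality can fail when there are zeros, because distinct characteristic functions can agree on an interval (Feller, 1971, Chapter XV).

For an example, take $K=M_1=M_2=1$ and all loadings equal to $1$. Let $\alpha,\varepsilon_1,\varepsilon_2$ have the density $p(s)\propto(\sin(s/4)/s)^4$. It has finite variance, and its characteristic function $\hat p$ vanishes outside $[-1,1]$. Let $\beta$ have the density $p(s)(1+\cos3s)$, whose characteristic function equals $\hat p$ on $[-2,2]$. With either source, $y$ has the characteristic function $\hat p(t_1)\hat p(t_2)\hat p(t_1+t_2)$. The two source laws are distinct, symmetric and of equal variance, so no affine map takes one to the other. Theorem 1 concerns the loadings and is unaffected.

### B Identifiability without moments

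**Proposition 4.** *Theorem 1 holds without the assumption of finite covariances.*

*Proof.* The recovery of the law of $y$ in Section 4.2 uses no moments. So the two instances give two expansions (3) of the same function, with continuous terms, on some ball $\|t\|<2r$.

Convolve both expansions with a smooth probability density $\rho_\delta$ supported in $\|t\|\le\delta<r$. On $U=\{\|t\|<r\}$, every term becomes smooth and depends on $t$ through the same linear map as before. In particular, $\phi_{\alpha_k}(h_k)$ becomes $f_k(h_k)$, where

$$
f_k(s)=\int\phi_{\alpha_k}\big(s-h_k(\tau)\big)\rho_\delta(\tau)\,d\tau .
$$

Taking mixed derivatives gives

$$
D_1A(t)D_2^\top=E_1B(t)E_2^\top,\qquad t\in U, \tag{7}
$$

with $A(t)=\operatorname{diag}[f_k''(h_k)]$ and $B(t)$ diagonal.

Fix an open interval $J\ni0$ with $J^K\subset h(U)$. As $\delta\to0$, we have $f_k\to\phi_{\alpha_k}$ pointwise on $J$. By Lemma 2, no $\phi_{\alpha_k}$ is affine on $J$, and at most one is quadratic there. Polynomials of degree at most one, or at most two, are closed under pointwise limits. We can therefore fix $\delta$ so small that no $f_k''$ vanishes identically on $J$ and at most one is constant on $J$.

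Since the coordinates of $h$ vary separately, there is $t_*\in U$ for which $A_*=A(t_*)$ is invertible. At $t_*$, both sides of (7) have rank $K$. As in Section 4.1, it follows that $B_*=B(t_*)$ is invertible, $E_2$ has rank $K$, and

$$
E_1=D_1Q,\qquad A_*D_2^\top=QB_*E_2^\top
$$

for an invertible $Q$. Substitution in (7) gives

$$
A(t)A_*^{-1}\,Q=Q\,B(t)B_*^{-1}.
$$

Two nonzero entries in one column of $Q$ would again make two of the $f_k''$ constant on $J$. Hence $Q=P\Lambda_1$, and $E_2=D_2A_*Q^{-\top}B_*^{-1}=D_2P\Lambda_2$, with $\Lambda_1$ and $\Lambda_2$ invertible and diagonal. Both are real because the loading matrices are real. ∎
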